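\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Psf}{\mathsf{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbb{E}_{\mathcal{E}}}
\newcommand{\ES}{\mathbb{E}_{\mathcal{S}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{On the Exact Second Order Rate Region of the Gaussian Broadcast Channel with Limited Feedback:\\ Distinct SNRs and Positive Rates}
\author{Claude}
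\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the $K$-user scalar Gaussian broadcast channel with private messages, independent noises and distinct SNRs. The blocklength $n$ is a hard deadline, every transmitted sequence obeys the power constraint, and the receivers may return a total of $b$ nats of noiseless feedback. For $b\to\infty$ with $b=o(\sqrt n)$, the second order rate region is determined at every point of the no-feedback capacity boundary where all rates are positive. The result holds for any set of receivers with a feedback link, under a global error target or under per-user targets that sum to less than one. A single acknowledgment on each link is optimal. When every receiver has a link, the users share one back-off, whose dispersion is a weighted sum of their dispersions, and per-user targets matter only through their sum. The converse rests on an entropy power comparison that tolerates feedback without physical degradedness. It also shows that, with distinct SNRs, feedback of rate $r$ raises the corresponding weighted sum capacity by $O(r)$. When a receiver other than the strongest has a link, this order is attained and the condition $b=o(\sqrt n)$ is sharp.
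\end{abstract}

\section{Introduction}
\label{sec:intro}
Short packets with strict deadlines are typical of the downlink in factory automation, vehicle control and other ultra-reliable low latency services. A base station in such a system serves several users on the same resources, and it is rarely without feedback, since hybrid ARQ lets each user acknowledge a decoded packet. The return link is narrow, however. One would like to know how much it can improve the rates attainable by a fixed deadline, and whether anything more elaborate than an acknowledgment is worth sending.

We study these questions at the level of the normal approximation~\cite{PPV,Hayashi}, in which the error probability is fixed and the logarithms of the message sizes are resolved up to $o(\sqrt n)$. For a single user nothing is gained: under a per-sequence power constraint, even full feedback leaves the second order term of the Gaussian channel unchanged~\cite{FongTanFB}. With several users, the transmitter can move resources from a user whose noise was mild to one whose noise was severe. {\it This paper finds the exact value of that freedom.}

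Our starting point is the work of Tuninetti, Sheldon, Smida and Devroye~\cite{TSSD} on the Gaussian broadcast channel (BC) without feedback. They distinguish a {\it global} reliability requirement from {\it per-user} requirements, and treat the allocation of reliability among the users as a design variable. Their inner bound charges each user its own back-off. Their sum-rate outer bound has a single back-off, and depends on per-user targets only through their sum. {\it We show that with acknowledgments from all users the exact region has these two features.}

Without feedback, the capacity region is classical~\cite{Bergmans}, and converses with an $O(\sqrt n)$ remainder were given in~\cite{FongTanBC,LVV}. Tan~\cite{Tan} recently found the exact second order region for two users with distinct SNRs under the global criterion. His converse combines Ornstein--Uhlenbeck entropy dissipation with an auxiliary Gaussian observation of the codeword, and both tools reappear below. These proofs use the independence of the codeword and the noise, which feedback destroys.

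With feedback, much less is known. El Gamal~\cite{ElGamal} showed, by a causal form of the entropy power inequality, that feedback does not enlarge the capacity region of the physically degraded Gaussian BC. The channel with independent noises is not physically degraded. There feedback does enlarge the region~\cite{OL}, and the feedback capacity is unknown. Wu and Wigger~\cite{WW} proved that with unequal SNRs any positive feedback rate helps, while the outer bound of~\cite{OL} does not depend on the feedback rate. Ravi {\it et al.}~\cite{Ravi} determined when passive feedback over Gaussian links is useless; their converse does not cover coded feedback such as an acknowledgment.

At second order, the work closest to our coding scheme is that of Trillingsgaard {\it et al.}~\cite{TYDP} on a {\it common} message sent over a discrete BC with {\it full} feedback. They steer the information densities of two receivers toward each other and obtain, for a class of channels, a halved dispersion with $\Qsf^{-1}(2\varepsilon)$ in place of $\Qsf^{-1}(\varepsilon)$. We carry this idea over to private messages, and implement it with stop-feedback decoding in the style of~\cite{PPVfb}.

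\subsection{Contributions}
All results assume independent noises, distinct SNRs, and a point of the no-feedback capacity boundary with positive rates.
{\bf (1) Converse.} We prove a tight second order converse for all codes that use $o(\sqrt n)$ nats of feedback, in any number of rounds. Its main step compares the output entropies of two receivers by rotating one receiver's noise into the other's while the noise level rises. A feedback budget of $b$ nats costs only $O(b)$ in this comparison.
{\bf (2) Achievability.} Superposition coding with one acknowledgment per feedback link meets the converse, for any number of users, any set of links, and both reliability criteria.
{\bf (3) Value of a feedback bit.} The same comparison shows that feedback of rate $r$ gains $O(r)$ in weighted sum capacity. The linear gain of the scheme in~\cite{WW} is therefore of optimal order as $r\to0$.

\subsection{Notation}
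Logarithms are natural and $[K]=\{1,\dots,K\}$. Vectors are bold, and $Y^t=(Y_1,\dots,Y_t)$. The Gaussian tail function is $\Qsf$, with $\Qsf^{-1}(0)=+\infty$. We write $D(\bm Z|\Theta)$ for the relative entropy of the conditional law of $\bm Z$ given $\Theta$ with respect to the standard Gaussian law, averaged over $\Theta$. The {\it score} of a density $f$ is $-\nabla\ln f$. For $0\le x<y$, the dispersion of one superposition layer is, as in~\cite{TSSD},
\begin{equation}
\Vsf'(x,y)=\frac{(y-x)(2xy+3x+y+2)}{2(1+x)^2(1+y)^2}
=\frac{y}{(1+y)^2}+\frac{x}{(1+x)^2}-\frac{2x}{(1+x)(1+y)}+\frac12\Big(\frac1{1+x}-\frac1{1+y}\Big)^2 .
\label{eq:Vprime}
\end{equation}

\section{Problem Formulation}
\label{sec:model}
There are $K\ge2$ receivers. At time $t\in[n]$, receiver $k$ observes
\[
Y_{k,t}=X_t+\sigma_kZ_{k,t},\qquad 0<\sigma_1<\dots<\sigma_K,
\]
where the $Z_{k,t}$ are independent standard Gaussian variables, independent of the messages. The SNRs are $\gamma_k=P/\sigma_k^2$. The receivers in a fixed set $\Ac\subseteq[K]$ have a noiseless link to the transmitter.

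\begin{defn}[Code with Limited Feedback]
An $(n,M_1,\dots,M_K,b)$ code consists of:
(i) independent messages $W=(W_1,\dots,W_K)$, with $W_k$ uniform on $[M_k]$;
(ii) feedback symbols $F_t=(F_{k,t})_{k\in\Ac}$, where $F_{k,t}$ is a function of $Y_k^t$, such that the transcript $F=F^n$ takes at most $e^b$ values;
(iii) inputs $X_t$ that are functions of $(W,F^{t-1})$ and always satisfy $\|\bm X\|^2\le nP$; and
(iv) estimates $\hat W_k$ that are functions of $\bm Y_k$.
It is an {\it acknowledgment code} if each sequence $F_{k,1},\dots,F_{k,n}$ is binary and contains at most one $1$.
\hfill$\square$
\end{defn}

Condition (ii) is implied by the constraint on the product of the feedback alphabet sizes used in~\cite{WW}. Every acknowledgment code meets it with $b=K\ln(n+1)$.

\begin{defn}[Reliability Requirements]
The {\it global} requirement with target $\varepsilon\in(0,1)$ is $\limsup_n\Pr[\hat W\ne W]\le\varepsilon$. The {\it per-user} requirement with targets $\varepsilon_k>0$ is $\limsup_n\Pr[\hat W_k\neq W_k]\le\varepsilon_k$ for all $k$. In the second case we put $\varepsilon=\sum_k\varepsilon_k$ and assume $\varepsilon<1$.
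\hfill$\square$
\end{defn}

Without feedback, the least power that supports a rate vector $\bm r\in\mathbb R_+^K$ is $\Psf(\bm r)=p_K$, where $p_0=0$ and $p_k+\sigma_k^2=e^{2r_k}(p_{k-1}+\sigma_k^2)$~\cite{Bergmans}. We fix a point $\bm R$ with $\Psf(\bm R)=P$ and all $R_k>0$. Equivalently, we fix cumulative powers $0=a_0<a_1<\dots<a_K=P$. We set
\begin{equation}
R_k=\frac12\ln\frac{\sigma_k^2+a_k}{\sigma_k^2+a_{k-1}},\qquad
\mu_k=\exp\Big(2\sum_{j>k}R_j\Big),\qquad
\lambda_k=\mu_k(\sigma_k^2+a_k)=\mu_{k-1}(\sigma_k^2+a_{k-1}).
\label{eq:weights}
\end{equation}
Then $\mu_K=1$, and differentiating the recursion gives $\nabla\Psf(\bm R)=2\bm\lambda$. Thus $\bm\lambda$ is normal to the capacity boundary at $\bm R$.

\begin{defn}[Second Order Region]
Given budgets $(b_n)$ and a reliability requirement, $\Lc$ is the closure of the set of $\bm L\in\mathbb R^K$ for which some sequence of $(n,M_1,\dots,M_K,b_n)$ codes meets the requirement with $\ln M_k\ge nR_k+\sqrt nL_k-o(\sqrt n)$ for all $k$.
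\hfill$\square$
\end{defn}

\noindent{\bf Goal.} We seek $\Lc$. It will be expressed through the weighted dispersions
\begin{equation}
s_k^2=\lambda_k^2\,\Vsf'\Big(\frac{a_{k-1}}{\sigma_k^2},\frac{a_k}{\sigma_k^2}\Big),\qquad s_{\Ac}^2=\sum_{k\in\Ac}s_k^2 .
\label{eq:sk}
\end{equation}
By \eqref{eq:Vprime} and \eqref{eq:weights},
\begin{equation}
s_k^2=g_k+2d_k^2,\qquad
g_k=\sigma_k^2\big[\mu_k^2(a_k-a_{k-1})+(\mu_k-\mu_{k-1})^2a_{k-1}\big],\qquad
d_k=\tfrac12\sigma_k^2(\mu_k-\mu_{k-1}).
\label{eq:gd}
\end{equation}

\section{Main Result}
\label{sec:main}
We first state the closed form that holds when every receiver has a link, and then the general result. The converse parts are proved in Section~\ref{sec:converse} and the direct parts in Section~\ref{sec:ach}.

\begin{thm}[Second Order Region with Feedback from All Users]
\label{thm:all}
In the model of Section~\ref{sec:model}, let $\Ac=[K]$, $b_n\to\infty$ and $b_n=o(\sqrt n)$. Under the global requirement,
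\begin{equation}
\Lc=\Big\{\bm L\in\mathbb R^K:\ \sum_{k}\lambda_kL_k\le-\sqrt{\textstyle\sum_k s_k^2}\ \Qsf^{-1}(\varepsilon)\Big\}.
\label{eq:main}
\end{equation}
Under the per-user requirement, \eqref{eq:main} holds with $\varepsilon=\varepsilon_1+\dots+\varepsilon_K<1$. Every interior point is attained by acknowledgment codes whose feedback budget does not grow with $n$.
\end{thm}

For general $\Ac$, a {\it reliability allocation} is a random pair $(G,\bm\xi)$, with any joint law, such that $G$ is standard Gaussian and $\bm\xi\in[0,1]^K$. Here $G$ stands for what the transmitter learns from the feedback, and $\xi_k$ for the conditional error probability that it then assigns to user $k$. The allocation {\it supports} $x\in\mathbb R$ if, almost surely,
\begin{equation}
\max_k\xi_k=1\qquad\text{or}\qquad x\le s_{\Ac}G-\sum_{j\notin\Ac}s_j\Qsf^{-1}(\xi_j).
\label{eq:support}
\end{equation}
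It is {\it feasible} if $\E\prod_k(1-\xi_k)\ge1-\varepsilon$ in the global case, or if $\E\xi_k\le\varepsilon_k$ for all $k$ in the per-user case.

\begin{thm}[Second Order Region with Feedback from Any Set of Users]
\label{thm:any}
In the model of Section~\ref{sec:model}, let $\Ac\subseteq[K]$, $b_n\to\infty$ and $b_n=o(\sqrt n)$. Under either requirement, $\Lc=\{\bm L:\ip{\bm\lambda}{\bm L}\le x^\star\}$, where $x^\star$ is the supremum of the values supported by feasible allocations. Acknowledgment codes achieve $\Lc$.
\end{thm}

\begin{thm}[Larger Feedback Budgets]
\label{thm:linear}
In the model of Section~\ref{sec:model}, there are positive constants $C_1,C_2,r_0$, depending only on the channel and on $\bm R$, and for each $\varepsilon\in(0,1)$ a further constant $C_\varepsilon$, such that the following hold for all $n$.
\begin{enumerate}
\item[(a)] Every $(n,M_1,\dots,M_K,b)$ code with $\Pr[\hat W\ne W]\le\varepsilon$ satisfies
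\[
\sum_k\lambda_k(\ln M_k-nR_k)\le C_1b+C_\varepsilon\sqrt n .
\]
\item[(b)] If $\Ac\not\subseteq\{1\}$ and $b\le r_0n$, some such code has $\ln M_1\ge nR_1+C_2b-C_\varepsilon\sqrt n$ and $\ln M_k\ge nR_k-C_\varepsilon\sqrt n$ for $k\ge2$.
\end{enumerate}
\end{thm}

Part (b) is a $K$-user form of the scheme in~\cite[Sec.~V]{WW}. It is included to show that part (a) has the right order.

\begin{rem}[On Pooling]
\label{rem:pool}
Formula \eqref{eq:main} follows from Theorem~\ref{thm:any}. For $\Ac=[K]$, condition \eqref{eq:support} forces $\max_k\xi_k=1$ on the event $\{s_{\Ac}G<x\}$. Under either requirement this event must then have probability at most $\varepsilon$, which means $x\le-s_{\Ac}\Qsf^{-1}(\varepsilon)$. For equality, take $\bm\xi=\bm 0$ off this event. On it, take $\bm\xi$ to be a unit vector, namely the $k$th one with probability $\varepsilon_k/\varepsilon$ in the per-user case. In words, the transmitter serves everyone if the pooled information suffices, and otherwise drops exactly one user. A user with a very strict target thus costs almost nothing extra at second order if some other user is tolerant.
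\hfill$\square$
\end{rem}

\begin{rem}[On Silent Users]
Suppose that only user $j$ has no link. The allocation $\xi_j=\Qsf((s_{\Ac}G-x)/s_j)$, with $\xi_k=0$ for $k\neq j$, supports $x$ and has $\E\xi_j=\Qsf(-x/s_{[K]})$. Hence \eqref{eq:main} still holds under the global requirement. For two users, an acknowledgment from either one is enough. At the other extreme, $\Ac=\emptyset$ with the global requirement gives
\[
x^\star=-\min\Big\{\sum_ks_k\Qsf^{-1}(\xi_k):\ \prod_k(1-\xi_k)\ge1-\varepsilon\Big\}.
\]
For $K=2$ this agrees with~\cite[Theorem~1 and Proposition~2]{Tan} for independent noises.
\hfill$\square$
\end{rem}

\begin{rem}[On the Feedback Budget]
Let $\Ac\not\subseteq\{1\}$. Taking $b=nr$ in Theorem~\ref{thm:linear} shows that a feedback rate $r\le r_0$ raises the $\bm\lambda$-weighted sum capacity by an amount between $C_2r$ and $C_1r$. It also follows that $b_n=\beta\sqrt n$ gives a strictly larger region than Theorem~\ref{thm:any}, for every $\beta>0$. Indeed, devote $\lceil\beta\sqrt n/(2r_0)\rceil$ channel uses and half of the budget to the code of part (b), with an error probability that tends to zero slowly enough. Use a code from Theorem~\ref{thm:any} on the remaining channel uses. This adds $C_2\beta/2$ to $L_1$ and leaves the other $L_k$ unchanged.
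\hfill$\square$
\end{rem}

\section{Numerical Evaluations}
Table~\ref{tab} considers two users with $\gamma_2=10$, per-user targets $\varepsilon_1=\varepsilon_2=10^{-5}$, and power split $\alpha=a_1/P$. It lists the coefficient of $\sqrt n$ in the back-off of $\ln M_1+(\lambda_2/\lambda_1)\ln M_2$. The superposition code of~\cite{TSSD}, which uses no feedback, has coefficient $(s_1+s_2)\Qsf^{-1}(10^{-5})/\lambda_1$. Theorem~\ref{thm:all} gives $(s_1^2+s_2^2)^{1/2}\,\Qsf^{-1}(2\cdot10^{-5})/\lambda_1$, which is $26\%$ to $32\%$ smaller in these examples. These are asymptotic coefficients, not performance guarantees at a particular blocklength.

\begin{table}[h]
\centering
\caption{Back-off coefficients, in nats.}
\label{tab}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{$\gamma_1=15$}&\multicolumn{3}{c}{$\gamma_1=40$}\\
$\alpha$&0.1&0.25&0.5&0.1&0.25&0.5\\
\midrule
Superposition without feedback&5.68&4.92&4.21&6.85&5.28&4.33\\
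Optimum with acknowledgments&3.87&3.42&3.11&4.71&3.63&3.17\\
\bottomrule
\end{tabular}
\end{table}

\section{Converse Bound Proof}
\label{sec:converse}
Sections~\ref{sec:cond} and~\ref{sec:rot} bound the weighted sum rate by a chain of entropy comparisons and prove Theorem~\ref{thm:linear}(a). For a good code every link of the chain is nearly tight. Section~\ref{sec:layers} uses this to recover superposition layers from an arbitrary code. Sections~\ref{sec:mart} and~\ref{sec:limit} then identify the $\sqrt n$ term.

\subsection{Conditioning on Correct Decoding}
\label{sec:cond}
Fix a code and let $\Sc=\{\hat W=W\}$. Adjoin two further independent standard Gaussian vectors $\bm Z_0,\bm Z_*\in\mathbb R^n$, and put $\Fc_t=\sigma(W,\bm Z_*,Z_1^t,\dots,Z_K^t)$. A vector $\bm V$ is {\it predictable} if each $V_t$ is $\Fc_{t-1}$-measurable. The input $\bm X$ is predictable.

Call an event $\Ec\in\Fc_n$ {\it admissible} if $\Ec\subseteq\Sc$ and $\Pr[\Ec]\ge e^{-\kappa}$, where $\kappa$ does not depend on $n$. Asymptotic statements may be read along any subsequence. As in the change of measure method~\cite{TW}, we work under $\Pr[\,\cdot\,|\Ec]$. Its expectation is $\EE$, and $\|\bm V\|_\Ec^2=\EE\|\bm V\|^2$. Unless stated otherwise, all entropies, divergences and mutual informations in this section refer to this measure. Under it, $\bm Z_0$ remains standard Gaussian and independent of $\Fc_n$. Constants denoted by $C$ do not depend on $n$, $b$, $\kappa$ or the code, while those in $O(\cdot)$ may depend on $\kappa$.

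The conditioned law has relative entropy at most $\kappa$ with respect to the original one. The chain rule and $H(F)\le b$ therefore give, for $j,k\in[K]$,
\begin{equation}
D(\bm Z_j|W,F)\le b+\kappa,\qquad
\sum_{t}D(Z_{j,t}|\Fc_{t-1})\le\kappa,\qquad
H(W_k|W_{>k},F)\ge\ln M_k-b-\kappa,
\label{eq:budgets}
\end{equation}
where $W_{>k}=(W_{k+1},\dots,W_K)$. For $0\le k\le K$, let $S_k=(W_{>k},F)$ and
\[
\Psi_{k,j}=(\sigma_j^2+a_k)\Big[h(\bm Y_j|S_k)-\frac n2\ln\big(2\pi e(\sigma_j^2+a_k)\big)\Big].
\]
On $\Ec$ the message $W_k$ is a function of $\bm Y_k$, so $H(W_k|S_k)=h(\bm Y_k|S_k)-h(\bm Y_k|S_{k-1})$. With \eqref{eq:weights} and \eqref{eq:budgets}, this yields
\begin{equation}
\lambda_k(\ln M_k-nR_k)\le\mu_k\Psi_{k,k}-\mu_{k-1}\Psi_{k-1,k}+\lambda_k(b+\kappa).
\label{eq:single}
\end{equation}
Summing over $k$,
\begin{equation}
\sum_k\lambda_k(\ln M_k-nR_k)\le\Psi_{K,K}-\mu_0\Psi_{0,1}+\sum_{k=1}^{K-1}\mu_k(\Psi_{k,k}-\Psi_{k,k+1})+C(b+\kappa).
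\label{eq:sum}
\end{equation}
For predictable $\bm V$ define
\[
\Gamma_j(\bm V)=\sigma_j\ip{\bm V}{\bm Z_j}+\tfrac12\sigma_j^2(\|\bm Z_j\|^2-n).
\]
Under the original measure both terms are sums of martingale differences. By the Cauchy--Schwarz inequality,
\begin{equation}
|\EE\ip{\bm V}{\bm Z_j}|\le(e^\kappa\,\E\|\bm V\|^2)^{1/2},\qquad
\big|\EE\|\bm Z_j\|^2-n\big|\le(2ne^\kappa)^{1/2}.
\label{eq:cs}
\end{equation}
The first bound in \eqref{eq:budgets} and the Gaussian upper bound on entropy control the two end terms of \eqref{eq:sum}:
\begin{align}
\Psi_{0,1}&=\EE\Gamma_1(\bm 0)-\sigma_1^2D(\bm Z_1|W,F)\ge\EE\Gamma_1(\bm 0)-\sigma_1^2(b+\kappa),
\label{eq:bottom}\\
\Psi_{K,K}&\le\tfrac12\EE\big[\|\bm Y_K\|^2-n(\sigma_K^2+P)\big]=\EE\Gamma_K(\bm X)-\tfrac12\EE\big[nP-\|\bm X\|^2\big].
\label{eq:top}
\end{align}

\subsection{An Entropy Power Comparison with Feedback}
\label{sec:rot}
If the noises were standard Gaussian and independent of $(\bm X,S_k)$, the entropy power inequality would give $\Psi_{k,k}\le\Psi_{k,k+1}$. Here the input depends on both noises, and in different ways. We therefore connect each of the two outputs to an output with fresh noise of intermediate variance.

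Fix $k\in[K-1]$, $\sigma_\circ\in(\sigma_k,\sigma_{k+1})$ and $j\in\{k,k+1\}$. For $c\in[0,1]$ put $\bar c=\sqrt{1-c^2}$ and
\[
\sigma=\sigma_\circ+c(\sigma_j-\sigma_\circ),\qquad v=\sigma^2+a_k,\qquad p=c\sigma,\qquad
\bm N=c\bm Z_j+\bar c\bm Z_0,\qquad \bm Y=\bm X+\sigma\bm N .
\]
Primes denote derivatives in $c$. For $c<1$ we have $\bm N'=\bm Z_j-(c/\bar c)\bm Z_0$, and hence
\begin{equation}
\bm Z_0/\bar c=\bm N-c\bm N',\qquad \bm Y'=\sigma'\bm Z_0/\bar c+p'\bm N' .
\label{eq:velocity}
\end{equation}
Let $\Psi(c)=v\,[h(\bm Y|S_k)-\frac n2\ln(2\pi ev)]$. Then $\Psi(1)=\Psi_{k,j}$, and $\Psi(0)$ is the same for both values of $j$. The derivative $v'$ has the constant sign $\varsigma=\operatorname{sign}(\sigma_j-\sigma_\circ)$ and is bounded away from zero. This is where the converse needs distinct SNRs.

Write $Y_t$ and $N_t$ for the coordinates of $\bm Y$ and $\bm N$, and let $\Gc_t=(W_{>k},F^{t-1},Y^{t-1})$. For $c\in(0,1)$, let $\bm\rho$ be the score of $\bm Y$ given $S_k$, and let $\hat\rho_t$ be the score of $Y_t$ given $\Gc_t$. The standard formula for the score of a Gaussian convolution reads
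\begin{equation}
\bm\rho=\frac{\EE[\bm Z_0|S_k,\bm Y]}{\sigma\bar c},\qquad
\hat\rho_t=\frac{\EE[Z_{0,t}|\Gc_t,Y_t]}{\sigma\bar c}=\EE[\rho_t|\Gc_t,Y_t].
\label{eq:scores}
\end{equation}
Finally define
\begin{gather*}
\hat h=\sum_th(Y_t|\Gc_t),\qquad
\Delta=\hat h+\frac v2\|\hat{\bm\rho}\|_\Ec^2-\frac n2\ln(2\pi ev)-\frac n2,\\
\zeta_t=\EE[N_t'\,|\,\Fc_{t-1},Z_0^{t-1},N_t],\qquad
\Lambda=vp'\,\EE\ip{\hat{\bm\rho}}{\bm\zeta}.
\end{gather*}
The term $\Lambda$ comes only from the conditioning on $\Ec$. Under the original measure $\zeta_t$ would vanish, whatever the feedback.

\begin{lem}[Comparison of Adjacent Receivers]
\label{lem:compare}
We have $\Delta\ge0$, $\int_0^1\|\bm\zeta\|_\Ec^2\dd c\le3\kappa$ and $\int_0^1|\Lambda|\dd c=O(\sqrt n)$. For $0\le c_1\le c_2\le1$,
\begin{equation}
\varsigma\Big(\Psi(c_2)-\Psi(c_1)-\int_{c_1}^{c_2}\Lambda\dd c\Big)\ge\int_{c_1}^{c_2}|v'|\Delta\dd c-C(b+\kappa).
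\label{eq:compare}
\end{equation}
\end{lem}

\begin{proof}
Stam's inequality~\cite{Stam} says that a scalar law with entropy $h$ and Fisher information $J$ has $e^{2h}J\ge2\pi e$. Since $\ln(vJ)\le vJ-1$, it gives $h+vJ/2\ge\frac12\ln(2\pi ev)+\frac12$. Applying this to $Y_t$ given $\Gc_t$ and summing proves $\Delta\ge0$.

Expand the joint entropy of $(\bm Y,F)$ given $W_{>k}$ in the order of time:
\[
h(\bm Y|S_k)+H(F|W_{>k})=\hat h+\sum_tH(F_t|W_{>k},F^{t-1},Y^t).
\]
Together with the fact that conditioning reduces entropy, this gives
\begin{equation}
0\le\hat h-h(\bm Y|S_k)\le b .
\label{eq:causal}
\end{equation}
Let $\bm\eta=\EE[\bm N'|W,F,\bm N]$. Lemma~\ref{lem:rotation} in the Appendix and \eqref{eq:budgets} give
\begin{equation}
\int_0^1\|\bm\eta\|_\Ec^2\dd c\le3(b+\kappa),\qquad \int_0^1\|\bm\zeta\|_\Ec^2\dd c\le3\kappa .
\label{eq:eta}
\end{equation}
For the second bound, the lemma is applied to each $Z_{j,t}$ with side information $(\Fc_{t-1},Z_0^{t-1})$. By \eqref{eq:velocity} and \eqref{eq:scores}, $\sigma\hat\rho_t=\EE[N_t-c\zeta_t|\Gc_t,Y_t]$. Hence $\sigma\|\hat{\bm\rho}\|_\Ec\le(ne^\kappa)^{1/2}+\|\bm\zeta\|_\Ec$, and \eqref{eq:eta} gives $\int_0^1|\Lambda|\dd c=O(\sqrt n)$.

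By Lemma~\ref{lem:regular}, \eqref{eq:velocity} and \eqref{eq:scores},
\[
\frac{\mathrm d}{\mathrm dc}h(\bm Y|S_k)=\EE\ip{\bm\rho}{\bm Y'}=\frac{v'}2\|\bm\rho\|_\Ec^2+p'\,\EE\ip{\bm\rho}{\bm N'} .
\]
Each $\hat\rho_t$ is a conditional expectation of $\rho_t$, so $\|\bm\rho\|_\Ec^2=\|\hat{\bm\rho}\|_\Ec^2+\|\bm\rho-\hat{\bm\rho}\|_\Ec^2$. The last term is a causal version of the gap in the superadditivity of Fisher information~\cite{Carlen}. Next, $\bm\rho-\hat{\bm\rho}$ is a function of $(W,F,\bm N)$, and $\hat\rho_t$ is determined by $(\Fc_{t-1},Z_0^{t-1},N_t)$. Therefore
\[
\EE\ip{\bm\rho}{\bm N'}=\EE\ip{\bm\rho-\hat{\bm\rho}}{\bm\eta}+\EE\ip{\hat{\bm\rho}}{\bm\zeta}.
\]
Differentiating $\Psi$ now gives the identity
\[
\Psi'-\Lambda=v'\Big[\Delta-\big(\hat h-h(\bm Y|S_k)\big)+\frac v2\|\bm\rho-\hat{\bm\rho}\|_\Ec^2\Big]+vp'\,\EE\ip{\bm\rho-\hat{\bm\rho}}{\bm\eta}.
\]
The last term is the disturbance caused by feedback. It is linear in $\bm\rho-\hat{\bm\rho}$, while the change of noise level supplies a quadratic term in the same vector. Completing the square and using \eqref{eq:causal},
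\[
\varsigma(\Psi'-\Lambda)\ge|v'|(\Delta-b)-\frac{v(p')^2}{2|v'|}\|\bm\eta\|_\Ec^2 .
\]
Integrate, using \eqref{eq:eta} and the continuity of $\Psi$ on $[0,1]$.
\end{proof}

Apply \eqref{eq:compare} on $[0,1]$ for $j=k$ and for $j=k+1$, and add the results. This gives
\begin{equation}
\Psi_{k,k}-\Psi_{k,k+1}\le\int_0^1\Lambda|_{j=k}\dd c-\int_0^1\Lambda|_{j=k+1}\dd c+C(b+\kappa)\le Cb+O(\sqrt n).
\label{eq:adjacent}
\end{equation}
Take $\Ec=\Sc$ and $\kappa=-\ln(1-\varepsilon)$. Inserting \eqref{eq:cs}--\eqref{eq:top} and \eqref{eq:adjacent} into \eqref{eq:sum} proves Theorem~\ref{thm:linear}(a).

\subsection{Recovering the Superposition Layers}
\label{sec:layers}
From now on, consider a sequence of codes with $b=o(\sqrt n)$ that meets either requirement and has $\ln M_k\ge nR_k+\sqrt nL_k-o(\sqrt n)$. In both cases $\liminf\Pr[\Sc]\ge1-\varepsilon>0$, so $\Sc$ is admissible.

Let $\Ec$ be admissible. By \eqref{eq:single} and \eqref{eq:adjacent}, each term of the list
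\[
\mu_0\Psi_{0,1},\ \mu_1\Psi_{1,1},\ \mu_1\Psi_{1,2},\ \mu_2\Psi_{2,2},\ \dots,\ \mu_K\Psi_{K,K}
\]
is at most the next one plus $O(\sqrt n)$. By \eqref{eq:cs}--\eqref{eq:top}, the first is at least $-O(\sqrt n)$ and the last is at most $O(\sqrt n)$. Hence all of them are $O(\sqrt n)$ in absolute value. By \eqref{eq:compare}, every $\Psi(c)$ lies between $\Psi_{k,k}-O(\sqrt n)$ and $\Psi_{k,k+1}+O(\sqrt n)$. Using \eqref{eq:compare} once more, on every path of Section~\ref{sec:rot} we obtain
\begin{equation}
\sup_{c\in[0,1]}|\Psi(c)|=O(\sqrt n),\qquad\int_0^1\Delta\dd c=O(\sqrt n).
\label{eq:tight}
\end{equation}

We introduce a very noisy observation of the input,
\[
\bar{\bm Y}=\bm X+\sqrt T\,\bm Z_*,\qquad T=\ln n,
\]
and a clipping level $B=T^{1/4}$. Under the original measure, the mutual information between $\bar{\bm Y}$ and $(W,\bm Z_1,\dots,\bm Z_K)$ is at most $nP/(2T)$. Conditioning on the indicator of $\Ec$ raises it by at most $\ln2$. So, under $\Pr[\,\cdot\,|\Ec]$,
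\begin{equation}
I(\bar{\bm Y};W,\bm Z_0,\bm Z_1,\dots,\bm Z_K)\le e^\kappa\Big(\frac{nP}{2T}+\ln2\Big)=O(n/T).
\label{eq:label}
\end{equation}
The next lemma shows that this small amount of information locates the cloud centers, and does so causally.

\begin{lem}[Layers]
\label{lem:layers}
For $k\in[K-1]$ there are variables $U_{k,t}$ with $|U_{k,t}|\le B$, each a function of $(W_{>k},F^{t-1},\bar Y^{t-1})$, with the following property. Put $\bm V_0=\bm0$, $\bm V_K=\bm X$, and $\bm V_k=\bm X-\bm U_k$ otherwise. Then, under $\Pr[\,\cdot\,|\Sc]$ and for every $k\in[K]$,
\begin{equation}
\tfrac1n\|\bm V_k\|^2\to a_k\ \text{ in }L^1,\qquad
\tfrac1n\ip{\bm V_{k-1}}{\bm V_k-\bm V_{k-1}}\to0\ \text{ in probability}.
\label{eq:gram}
\end{equation}
\end{lem}

\begin{proof}
Steps 1 and 2 use $\Ec=\Sc$. Under this conditioning, $\bm Z_*$ is still standard Gaussian and independent of the messages and the channel noises.

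{\it Step 1: clipping is harmless.} Let $\bm X^B$ be $\bm X$ with its coordinates clipped to $[-B,B]$, and let $w=\sigma_K^2+P$. Since $h(\bm Y_K)\ge h(\bm Y_K|F)$, the relative entropy of $\bm Y_K$ with respect to $\mathcal N(\bm0,w\bm I)$ is at most $(\EE\Gamma_K(\bm X)-\Psi_{K,K})/w=O(\sqrt n)$. Put $f(y)=((|y|-B/2)^+)^2/(4w)$. The variational formula for relative entropy gives
\[
\ES\sum_tf(Y_{K,t})\le O(\sqrt n)+n\ln\E e^{f(\sqrt w\,Z_{0,1})}=o(n),
\]
by dominated convergence as $B\to\infty$. Also $\ES\sum_tf(\sigma_KZ_{K,t})\le e^\kappa\,\E\sum_tf(\sigma_KZ_{K,t})=o(n)$. Since
$|X_t-X_t^B|\le(|Y_{K,t}|-B/2)^++(\sigma_K|Z_{K,t}|-B/2)^+$, we conclude that $\|\bm X-\bm X^B\|_\Sc^2=o(n)$.

{\it Step 2: a good predictor.} Fix $k\in[K-1]$ and let
\[
\mathsf N(\nu)=(2\pi e)^{-1}\exp\big(\tfrac2nh(\bm X+\sqrt\nu\,\bm Z_*|S_k)\big).
\]
Costa's theorem~\cite{Costa} states that the entropy power of a random vector plus independent white Gaussian noise of variance $\nu$ is concave in $\nu$. Thus $\mathsf N$ is a weighted geometric mean of finitely many positive concave functions, and is itself concave. By \eqref{eq:tight} at $c=0$, we have $\mathsf N(\nu)=a_k+\nu+O(n^{-1/2})$ for each fixed $\nu\in(\sigma_k^2,\sigma_{k+1}^2)$. Extending the chord through two such points gives $\mathsf N(T)\le a_k+T+o(1)$.

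Let $\bar\Gc_t=(W_{>k},F^{t-1},\bar Y^{t-1})$ and $I_t=I(X_t;\bar Y_t|\bar\Gc_t)$. The argument for \eqref{eq:causal} applies to $\bar{\bm Y}$ and gives
\[
\sum_tI_t\le\frac n2\ln\frac{\mathsf N(T)}T+b\le\frac{n(a_k+o(1))}{2T}.
\]
Mutual information in Gaussian noise is half the integral of the minimum mean square error over the SNR, and this error is nonincreasing in the SNR~\cite{GSV}. Hence
\[
\sum_t\ES\big(X_t-\ES[X_t|\bar\Gc_t,\bar Y_t]\big)^2\le2T\sum_tI_t\le n(a_k+o(1)).
\]
Define $\tilde X_t=\ES[X_t^B|\bar\Gc_t,\bar Y_t]$ and $U_{k,t}=\ES[X_t^B|\bar\Gc_t]$. We fix a version of the latter as a function of $\bar\Gc_t$ bounded by $B$, so that it is defined off $\Sc$ as well. Pinsker's inequality gives $\|\tilde{\bm X}-\bm U_k\|_\Sc^2\le2B^2\sum_tI_t=o(n)$. Conditional expectation is a contraction in $L^2$, so
\begin{equation}
\|\bm V_k\|_\Sc\le\sqrt{n(a_k+o(1))}+\|\bm X-\bm X^B\|_\Sc+\|\tilde{\bm X}-\bm U_k\|_\Sc=\sqrt{n(a_k+o(1))}.
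\label{eq:upperV}
\end{equation}

{\it Step 3: no predictor is better.} Let $k\in[K-1]$, let $\bm U$ be any bounded function of $(S_k,\bar{\bm Y})$, and let $\Ec$ be admissible. By \eqref{eq:tight} at $c=0$ and by \eqref{eq:label},
\[
\frac n2\ln\big(2\pi e(\sigma_\circ^2+a_k)\big)-o(n)\le h(\bm X+\sigma_\circ\bm Z_0|S_k,\bar{\bm Y})
\le\frac n2\ln\Big(2\pi e\big(\sigma_\circ^2+\tfrac1n\|\bm X-\bm U\|_\Ec^2\big)\Big).
\]
For fixed $\theta>0$, the event $\Sc\cap\{\|\bm X-\bm U\|^2<n(a_k-\theta)\}$ would violate this inequality, so it cannot be admissible along any subsequence. That is,
\begin{equation}
\Pr\big[\|\bm X-\bm U\|^2<n(a_k-\theta)\,\big|\,\Sc\big]\to0 .
\label{eq:lowerV}
\end{equation}
With $\bm U=\bm U_k$, \eqref{eq:upperV} and \eqref{eq:lowerV} prove the first limit in \eqref{eq:gram} for $k<K$. For $k=K$ it follows from \eqref{eq:top}, which gives $\ES[nP-\|\bm X\|^2]=O(\sqrt n)$.

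The second limit is trivial for $k=1$. For $k\ge2$, the vector $\bm V_k-\bm V_{k-1}$ is a bounded function of $(S_{k-1},\bar{\bm Y})$. By \eqref{eq:lowerV}, for each fixed real $u$,
\[
\tfrac1n\|\bm V_{k-1}+u(\bm V_k-\bm V_{k-1})\|^2\ge a_{k-1}-o(1)
\]
with conditional probability tending to one. Expand the square and use the first limit. Letting $u$ tend to zero from each side proves the claim.
\end{proof}

\subsection{The Second Order Term}
\label{sec:mart}
The vectors $\bm V_k$ are predictable, and they do not depend on the choice of $\Ec$. Define
\begin{equation}
\Xi_k=\mu_k\Gamma_k(\bm V_k)-\mu_{k-1}\Gamma_k(\bm V_{k-1})=\sum_{t=1}^n\big[u_{k,t}Z_{k,t}+d_k(Z_{k,t}^2-1)\big],\qquad
\bm u_k=\sigma_k(\mu_k\bm V_k-\mu_{k-1}\bm V_{k-1}).
\label{eq:Xi}
\end{equation}

\begin{lem}[Necessary Condition for Correct Decoding]
\label{lem:necessary}
For every $\theta>0$,
\[
\Pr\Big[\Sc\cap\Big\{\sum_k\Xi_k<\sqrt n\,\big(\ip{\bm\lambda}{\bm L}-\theta\big)\Big\}\Big]\to0 .
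\]
\end{lem}

\begin{proof}
Let $\Ec$ be admissible, and consider a path of Section~\ref{sec:rot}. We first show that the causal score is nearly linear:
\begin{equation}
\int_0^1\|v\hat{\bm\rho}-(\bm Y-\bm U_k)\|_\Ec^2\dd c=o(n).
\label{eq:linear}
\end{equation}
Integration by parts gives $\EE[\hat\rho_t|\Gc_t]=0$ and $\EE[\hat\rho_tY_t]=1$. The integrand therefore equals
\[
\big(v^2\|\hat{\bm\rho}\|_\Ec^2-nv\big)+\big(\|\bm V_k+\sigma\bm N\|_\Ec^2-nv\big)+2v\,\EE\ip{\hat{\bm\rho}}{\bm U_k}.
\]
By the definition of $\Delta$ and \eqref{eq:causal}, the first term is at most $2v\Delta-2\Psi(c)$, whose integral is $O(\sqrt n)$ by \eqref{eq:tight}. The second term is $o(n)$ uniformly in $c$, by \eqref{eq:gram}, \eqref{eq:cs} and the bound $\|\bm V_k\|\le\sqrt n(\sqrt P+B)$. For the third term, $U_{k,t}$ is a function of $(\Gc_t,\bar{\bm Y})$. The chain rule and \eqref{eq:label} give
\[
\sum_tI(Y_t;U_{k,t}|\Gc_t)\le\sum_tI(Y_t;\bar{\bm Y}|\Gc_t)\le I(\bar{\bm Y};W_{>k},F,\bm Y)=O(n/T).
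\]
Apply Lemma~\ref{lem:hellinger} conditionally on each $\Gc_t$, and then the Cauchy--Schwarz inequality. We get
\[
|\EE\ip{\hat{\bm\rho}}{\bm U_k}|\le O\big(B\sqrt{n/T}\big)\|\hat{\bm\rho}\|_\Ec=o(\sqrt n)\|\hat{\bm\rho}\|_\Ec .
\]
The bound on the first term shows that $\int_0^1\|\hat{\bm\rho}\|_\Ec^2\dd c=O(n)$. This proves \eqref{eq:linear}.

By \eqref{eq:linear} and \eqref{eq:eta}, replacing $v\hat{\bm\rho}$ with $\bm Y-\bm U_k=\bm V_k+\sigma\bm N$ changes $\int_0^1\Lambda\dd c$ by $o(\sqrt n)$. Since $\bm V_k$ is predictable and $\bm Z_0$ is independent of $\Fc_n$,
\[
\EE\ip{\bm V_k+\sigma\bm N}{\bm\zeta}=\EE\ip{\bm V_k+\sigma\bm N}{\bm N'}=\EE\ip{\bm V_k}{\bm Z_j}+p\,\big(\EE\|\bm Z_j\|^2-n\big).
\]
Multiply by $p'$ and integrate. As $p$ runs from $0$ to $\sigma_j$, we find
\[
\int_0^1\Lambda\dd c=\EE\Gamma_j(\bm V_k)+o(\sqrt n).
\]
Insert this into the first inequality of \eqref{eq:adjacent}, and combine with \eqref{eq:sum}, \eqref{eq:bottom} and \eqref{eq:top}. For every admissible $\Ec$ we obtain
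\[
\sqrt n\,\ip{\bm\lambda}{\bm L}\le\EE\sum_k\Xi_k+o(\sqrt n).
\]
The event in the lemma would violate this inequality, so it is not admissible along any subsequence.
\end{proof}

\subsection{Passage to a Reliability Allocation}
\label{sec:limit}
We return to the original measure and put $x=\ip{\bm\lambda}{\bm L}$. By \eqref{eq:gram} and \eqref{eq:gd}, there is a positive sequence $\delta_n\to0$ such that $\Pr[\,|\|\bm u_k\|^2-ng_k|>n\delta_n\,|\,\Sc]\to0$ for all $k$. This controls the coefficients only on $\Sc$, so we modify them.

Let $\tilde u_{k,t}=u_{k,t}$ as long as $\sum_{i\le t}u_{k,i}^2\le n(g_k+\delta_n)$, and let $\tilde u_{k,t}=0$ afterwards. Adjoin one more independent noise sample $Z_{k,n+1}$, and choose $\tilde u_{k,n+1}\ge0$ so that $\sum_{t\le n+1}\tilde u_{k,t}^2=n(g_k+\delta_n)$. Define
\[
G_k=\frac1{s_k\sqrt n}\sum_{t=1}^{n+1}\big[\tilde u_{k,t}Z_{k,t}+d_k(Z_{k,t}^2-1)\big].
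\]
Given $\Sc$, with probability tending to one no coefficient is altered and $\tilde u_{k,n+1}^2\le2n\delta_n$. Lemma~\ref{lem:necessary} therefore gives
\begin{equation}
\Pr\Big[\Sc\cap\Big\{\sum_ks_kG_k<x-\theta\Big\}\Big]\to0\qquad\text{for every }\theta>0 .
\label{eq:necessary}
\end{equation}
By Lemma~\ref{lem:cf}, the central limit theorem and \eqref{eq:gd}, the $G_k$ are independent and asymptotically standard Gaussian.

Let $\Hc$ be generated by $W$, $\bm Z_*$ and all noise samples of the receivers in $\Ac$. It determines $F$, $\bm X$ and all the coefficients $\tilde u_{k,t}$. Put $\xi_k=\Pr[\hat W_k\ne W_k|\Hc]$ and $G=\sum_{k\in\Ac}s_kG_k/s_\Ac$. If $\Ac=\emptyset$, put $G=Z_{*,1}$. Then $(G,\bm\xi)$ is $\Hc$-measurable, and $\xi_k\in\{0,1\}$ for $k\in\Ac$. Given $\Hc$, the pairs $(\hat W_j,G_j)$ with $j\notin\Ac$ are independent, and by Lemma~\ref{lem:cf} each such $G_j$ keeps its unconditional law. In particular $\Pr[\Sc]=\E\prod_k(1-\xi_k)$.

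Fix $\theta\in(0,1/3)$ and consider the relatively open set
\[
\mathcal O_\theta=\Big\{(g,\bm\xi)\in\mathbb R\times[0,1]^K:\ \max_k\xi_k<1-3\theta,\quad s_\Ac g-\sum_{j\notin\Ac}s_j\Qsf^{-1}(\xi_j+2\theta)<x-\theta\Big\}.
\]
Suppose $(G,\bm\xi)\in\mathcal O_\theta$. All users in $\Ac$ then decode correctly. For $j\notin\Ac$ and large $n$, the event $\{G_j\le-\Qsf^{-1}(\xi_j+2\theta)\}$ has conditional probability at least $\xi_j+\theta$, by uniform convergence of distribution functions. Its intersection with $\{\hat W_j=W_j\}$ thus has conditional probability at least $\theta$. Hence the probability in \eqref{eq:necessary} is at least $\theta^K\Pr[(G,\bm\xi)\in\mathcal O_\theta]$, and the latter probability tends to zero.

The laws of $(G,\bm\xi)$ are tight. Any weak limit point is a feasible allocation, and it gives zero mass to every $\mathcal O_\theta$. Letting $\theta\to0$ shows that it satisfies \eqref{eq:support}. Thus $\ip{\bm\lambda}{\bm L}\le x^\star$, which is the converse part of Theorem~\ref{thm:any}.

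\section{Achievable Bound Proof}
\label{sec:ach}
Fix a feasible allocation $(G,\bm\xi)$ that supports $x$, a vector $\bm L$ with $\ip{\bm\lambda}{\bm L}<x$, and a small $\theta>0$. We build acknowledgment codes with bounded feedback whose error probabilities exceed those of the allocation by at most $3\theta+o(1)$. Message lengths are given in nats and rounded to whole bits, which costs $O(1)$. The construction is randomized, and the randomness is removed at the end.

We use one standard fact about coding without feedback. Uniformly over $\bm r$ in a bounded subset of $\mathbb R_+^K$, there are codes of length $m$ with rates $\bm r$, vanishing error probability, and codeword energy at most
\begin{equation}
m\Psf(\bm r)+O(m^{3/5}).
\label{eq:standard}
\end{equation}
To see this, take i.i.d.\ Gaussian superposition codebooks with the powers that support the rates $r_k+m^{-2/5}$, and use successive threshold decoding. Apply Chebyshev's inequality to the information densities and to the energy, and replace codewords of excess energy by zero.

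\paragraph{Frame Structure and Rate Splitting}
A frame consists of a preamble, a main phase of length $n_1$, $J$ slots of length $\lceil\theta\sqrt n\rceil$, a header, and a closing phase of length $m=\lceil n^{3/4}\rceil$. The preamble and the header have length $\lceil n^{1/4}\rceil$ each, and $n_1$ makes the total equal to $n$. The message of user $k$ has $nR_k+\sqrt nL_k$ nats. Its first $n_1R_k+A\sqrt n$ nats form the {\it main part}. The rest, about $mR_k$ nats, forms the {\it reserve}. The constants $A$ and $J$ are chosen below.

\paragraph{Random Code Construction}
Each value of the main part of user $k$ is assigned an independent codeword with i.i.d.\ $\mathcal N(0,a_k-a_{k-1})$ entries, and an independent stream of uniform parity bits. In this section $\bm V_k$ denotes the sum of the selected codewords of users $1,\dots,k$, and $\bm Z_k$ denotes the noise in the main phase. The main phase sends $\bm V_K$. If $\|\bm V_K\|^2>(n_1+m)P$, the transmitter instead stays silent for the rest of the frame.

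\paragraph{Threshold Decoders}
Receiver $k$ first decodes and subtracts the codewords of users $K,\dots,k+1$. It needs no parity bits for this, and it fails with probability $o(1)$, because $\frac12\ln\frac{\sigma_k^2+a_j}{\sigma_k^2+a_{j-1}}>R_j$ for $j>k$. It then computes the information density of each of its own codewords, treating $\bm V_{k-1}$ as Gaussian noise. For the transmitted codeword this density is
\[
n_1R_k+\frac{\|\bm V_k+\sigma_k\bm Z_k\|^2}{2(\sigma_k^2+a_k)}-\frac{\|\bm V_{k-1}+\sigma_k\bm Z_k\|^2}{2(\sigma_k^2+a_{k-1})}
=n_1R_k+\beta_k+\frac{\sqrt n\,s_k}{\lambda_k}G_k .
\]
Here $\sqrt n\,s_kG_k$ is the sum in \eqref{eq:Xi} taken over the main phase, and
\begin{equation}
2\lambda_k\beta_k=\mu_k(\|\bm V_k\|^2-n_1a_k)-\mu_{k-1}(\|\bm V_{k-1}\|^2-n_1a_{k-1}),\qquad
\text{so that}\quad 2\sum_k\lambda_k\beta_k=\|\bm V_K\|^2-n_1P .
\label{eq:beta}
\end{equation}
The transmitter knows every $\beta_k$. By the central limit theorem, $(G_1,\dots,G_K)$ tends to a standard Gaussian vector and each $\beta_k/\sqrt n$ is tight.

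When receiver $k$ holds $\ell$ nats of parity, it lists the candidates that match these bits and have information density at least $n_1R_k+A\sqrt n+\ln n-\ell$. For fixed $\ell$, Markov's inequality and the union bound show that a wrong candidate is listed with probability at most $1/n$. Only $O(\sqrt n)$ values of $\ell$ will be possible, so with probability $1-o(1)$ no wrong candidate is listed for any of them. The true candidate is listed exactly when $\ell\ge\ell_k(G_k)$, where
\begin{equation}
\ell_k(\tau)=A\sqrt n+\ln n-\beta_k-\sqrt n\,s_k\tau/\lambda_k .
\label{eq:ell}
\end{equation}

On $\{\max_k\xi_k<1\}$, condition \eqref{eq:support} forces $0<\xi_j<1$ for $j\notin\Ac$. Choose $A_0$ so that, with probability at least $1-\theta$, either $\max_k\xi_k=1$ or $|\Qsf^{-1}(\xi_j)|\le A_0$ for all $j\notin\Ac$. Then choose $A$ so that, for large $n$ and with probability at least $1-\theta$,
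\begin{equation}
|\beta_k|+\sqrt n\,(s_k/\lambda_k)\max(|G_k|,A_0)\le A\sqrt n/2\quad\text{for all }k .
\label{eq:good}
\end{equation}
On this event $0<\ell_k(G_k)<2A\sqrt n$, and $\|\bm V_K\|^2=n_1P+O(\sqrt n)$. Finally choose $J$ with $J\theta\min_kR_k>2A$.

\paragraph{Acknowledgment Slots}
By \eqref{eq:standard}, each slot can deliver $\theta\sqrt nR_k-o(\sqrt n)$ nats to every user $k$, at power $P$ and with error probability $o(1)$. A user in $\Ac$ is sent parity bits until the end of the first slot at which its list is nonempty. It acknowledges at that moment, and in later slots it is sent bits of its reserve. A user outside $\Ac$ is sent reserve bits in all slots. The transcript has at most $(J+1)^K$ values.

For $k\in\Ac$, write the amount of parity sent as $\ell_k(\tau_k)$. The transmitter knows $\tau_k$. If \eqref{eq:good} holds and no decoding error occurs, then
\[
G_k-\theta\lambda_kR_k/s_k\le\tau_k\le G_k .
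\]
Thus the timing of one acknowledgment reveals $G_k$ to within a constant times $\theta$. Because of the reserve, no user's layer is ever idle.

\paragraph{Reliability Allocation}
Let $\hat G=\sum_{k\in\Ac}s_k\tau_k/s_\Ac$, with $\hat G=0$ if an acknowledgment is missing. By the preceding bounds, $\hat G$ can be coupled with a standard Gaussian $G$ so that $\Pr[|\hat G-G|>C\theta]\le\theta+o(1)$, where $C$ does not depend on $\theta$. The transmitter draws $G$ from its conditional law given $\hat G$, and then $\bm\xi$ from its conditional law given $G$. If $\Ac=\emptyset$, it draws $(G,\bm\xi)$ directly. There are two cases.
\begin{itemize}
\item If some $\xi_k=1$, it drops the first such user. Every other user outside $\Ac$ is assigned $2A\sqrt n$ nats of parity.
\item Otherwise it sets $\tau_j=-\Qsf^{-1}(\xi_j)$ for $j\notin\Ac$, and assigns $\ell_j(\tau_j)$ nats of parity to user $j$.
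\end{itemize}
The header announces these decisions and all acknowledgment times. It carries $O(\ln n)$ nats at power $P$, so every receiver decodes it with probability $1-o(1)$. The closing phase uses \eqref{eq:standard} to send the remaining reserves and the assigned parity bits. If an acknowledgment is missing, an assigned length falls outside $[0,2A\sqrt n]$, or the remaining energy is too small, the transmitter stays silent instead. The power constraint therefore always holds.

\paragraph{Performance Analysis}
Exclude the decoding errors above, together with the failures of \eqref{eq:good}, of the bound $A_0$, and of the coupling. Their total probability is at most $3\theta+o(1)$. By \eqref{eq:beta}, the energy left for the closing phase is at least $mP-2\sum_k\lambda_k\beta_k$.

Suppose that nobody is dropped. The closing phase must carry to user $k$
\[
q_k=mR_k+\sqrt n(L_k-A)+\ell_k(\tau_k)+o(\sqrt n)
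\]
nats. We have $q_k-mR_k=O(\sqrt n)$ and $\nabla\Psf(\bm R)=2\bm\lambda$, and both $n/m$ and $m^{3/5}$ are $o(\sqrt n)$. By \eqref{eq:standard}, \eqref{eq:ell} and Taylor's theorem, the energy needed is
\[
mP-2\sum_k\lambda_k\beta_k+2\sqrt n\Big(\ip{\bm\lambda}{\bm L}-\sum_ks_k\tau_k\Big)+o(\sqrt n).
\]
By \eqref{eq:support}, $\sum_ks_k\tau_k\ge x-Cs_\Ac\theta$, which exceeds $\ip{\bm\lambda}{\bm L}$ for small $\theta$. So the energy suffices. Every user in $\Ac$ then decodes, and user $j\notin\Ac$ decodes if $G_j\ge\tau_j$.

Suppose that a user is dropped. Its rate was positive and $\Psf$ is strictly increasing in each rate, so dropping it saves energy of order $m\gg\sqrt n$. All other users then decode.

It remains to evaluate the events $\{G_j<\tau_j\}$. Condition on all randomness except the noises of the users outside $\Ac$. This fixes $\bm\xi$ and the codewords. The $G_j$ with $j\notin\Ac$ are then independent, and the law of $G_j$ depends only on $\|\bm u_j\|^2$, where $\|\bm u_j\|^2/n\to g_j$ in probability. Their conditional distribution functions thus converge uniformly, in probability, to the standard Gaussian one. Consequently
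\[
\Pr[\hat W_k\ne W_k]\le\E\xi_k+3\theta+o(1),\qquad
\Pr[\hat W=W]\ge\E\prod_k(1-\xi_k)-3\theta-o(1).
\]

\paragraph{Removing the Randomness}
By Carath\'eodory's theorem, the vector of the $K+1$ averaged error probabilities is a convex combination of those of $K+2$ deterministic codes. Append to $W_1$ a digit that is uniform on $[n]$, send it to all users in the preamble, and let it select one of these codes, with the weights rounded to multiples of $1/n$. The error probabilities change by $o(1)$, and the possible acknowledgment times do not change.

Since $b_n\to\infty$, we may let $\theta$ tend to zero slowly with $n$. This completes the proof of Theorem~\ref{thm:any}, and of \eqref{eq:main} by Remark~\ref{rem:pool}. An interior point of \eqref{eq:main} remains interior when all targets are slightly reduced. A fixed $\theta$, and hence a fixed feedback budget, is then enough. This completes the proof of Theorem~\ref{thm:all}.

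\subsection{Extension to Larger Feedback Budgets}
We prove Theorem~\ref{thm:linear}(b), following~\cite[Sec.~V]{WW}. Take $j\in\Ac$ with $j\ge2$, and let $b'=\lfloor b/\ln2\rfloor$. Use two blocks of length $\lfloor n/2\rfloor$, with i.i.d.\ Gaussian layers $X_{(k)}$ of powers $(a_k-a_{k-1})(1-A/\sqrt n)$. A block that would violate the power constraint is replaced by zeros.

After the first block, receiver $j$ returns the signs of its first $b'$ outputs. In the second block, the codeword of layer $j$ is indexed by both the message of user $j$ and these signs. Receiver $j$ knows the signs, so its decoding problem is unchanged, as is that of every weaker receiver. For small $r_0$, each receiver $k<j$ decodes the enlarged layer, because $\frac12\ln\frac{\sigma_k^2+a_j}{\sigma_k^2+a_{j-1}}>R_j$.

Receiver 1 then decodes its own layer in the first block from its output, the other layers and the signs. The information density is a sum of independent terms of bounded variance. For large $n$ its mean is at least $nR_1/2+b'\iota/2-O(\sqrt n)$, where
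\[
\iota=I\big(X_{(1)};\operatorname{sign}Y_j\,\big|\,Y_1,X_{(2)},\dots,X_{(K)}\big)>0
\]
is evaluated for one channel use at full power. Take $A$ large, and reduce all message lengths by a large multiple of $\sqrt n$. Threshold decoding and Chebyshev's inequality then give error probability at most $\varepsilon$, on average and hence for some codebook. This proves the claim with $C_2=\iota/(2\ln2)$. Small values of $n$ are covered by enlarging $C_\varepsilon$.

\section{Conclusions}
We determined the second order region of the $K$-user Gaussian BC with independent noises and distinct SNRs, at boundary points with positive rates, for feedback budgets that grow without bound but more slowly than $\sqrt n$. In this whole range one acknowledgment per link is optimal. Richer feedback begins to help at budgets of order $\sqrt n$, and its gain is at most linear in the budget. Our proofs do not cover equal SNRs, where the constant in Lemma~\ref{lem:compare} diverges, or boundary points at which some rate is zero. We have also not determined the exact slope of the capacity gain at zero feedback rate.

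\appendix

\begin{lem}[Rotation]
\label{lem:rotation}
Let $D(\bm Z|\Theta)<\infty$, and let $\bm Z_0$ be standard Gaussian and independent of $(\bm Z,\Theta)$. Put $\bm N=c\bm Z+\bar c\bm Z_0$, $\bm N'=\bm Z-(c/\bar c)\bm Z_0$ and $\bm\eta=\E[\bm N'|\Theta,\bm N]$. Then $\int_0^1\E\|\bm\eta\|^2\dd c\le3D(\bm Z|\Theta)$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:rotation}.}
The score of $\bm N$ given $\Theta$ is $\E[\bm Z_0/\bar c\,|\Theta,\bm N]=\bm N-c\bm\eta$. Its Fisher information relative to the standard Gaussian law is therefore $c^2\E\|\bm\eta\|^2$. The integrated de Bruijn identity~\cite{Barron} states that relative entropy equals the integral of relative Fisher information along the Ornstein--Uhlenbeck flow $c=e^{-s}$, $s\ge0$. Thus
\[
\int_0^1c\,\E\|\bm\eta\|^2\dd c=D(\bm Z|\Theta).
\]
Next, $(\bm N,\bar c\bm N')$ is an orthogonal transformation of $(\bm Z,\bm Z_0)$, so the chain rule gives $D(\bar c\bm N'|\Theta,\bm N)\le D(\bm Z|\Theta)$. A law with mean $\bm m$ has relative entropy at least $\|\bm m\|^2/2$ with respect to the standard Gaussian law. Hence
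\[
(1-c)\,\E\|\bm\eta\|^2\le\bar c^{\,2}\,\E\|\bm\eta\|^2\le2D(\bm Z|\Theta).
\]
Integrate this over $c$ and add it to the previous identity.
\hfill$\square$

\begin{lem}[Regularity]
\label{lem:regular}
On each path of Section~\ref{sec:rot}, $h(\bm Y|S_k)$ is continuous in $c\in[0,1]$. It is continuously differentiable on $(0,1)$, with derivative $\EE\ip{\bm\rho}{\bm Y'}$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:regular}.}
Here $n$ is fixed. The pair $(W,F)$ takes finitely many values. Given any value of positive probability under $\Pr[\,\cdot\,|\Ec]$, the input $\bm X$ is constant and the density of $\bm Z_j$ is at most a constant times the standard Gaussian density. The same bound then holds for $\bm N$, for every $c$. So the conditional density $f_c$ of $\bm Y$ given a value of $S_k$ has a Gaussian envelope that does not depend on $c$. It is also continuous in $c$ in $L^1$, by continuity of the Ornstein--Uhlenbeck semigroup. Dominated convergence gives continuity of the entropy.

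Write $f_c(\bm y)=\EE[\varphi_c(\bm y-\bm X-p\bm Z_j)|S_k]$, where $\varphi_c$ is the density of $\sigma\bar c\bm Z_0$. On compact subsets of $(0,1)$, the derivatives of $f_c$ have Gaussian tails and $|\ln f_c(\bm y)|$ grows at most quadratically. We may therefore differentiate $-\int f_c\ln f_c$ under the integral, substitute the continuity equation $\partial_cf_c=-\operatorname{div}(f_c\,\EE[\bm Y'|S_k,\bm Y=\bm y])$, and integrate by parts.
\hfill$\square$

\begin{lem}[Weak Dependence]
\label{lem:hellinger}
If $|U|\le B$ and $\E f(Y)=0$, then $|\E[f(Y)U]|\le2B\sqrt{\E[f(Y)^2]\,I(Y;U)}$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:hellinger}.}
Let $\pi_1$ and $\pi_0$ be densities, with respect to a common measure, of the joint law of $(Y,U)$ and of the product of its marginals. Then
\[
\E[f(Y)U]=\int f(y)\,u\,(\sqrt{\pi_1}+\sqrt{\pi_0})(\sqrt{\pi_1}-\sqrt{\pi_0}).
\]
Apply the Cauchy--Schwarz inequality, with $\int f^2u^2(\sqrt{\pi_1}+\sqrt{\pi_0})^2\le4B^2\E[f(Y)^2]$ and $\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le I(Y;U)$.
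\hfill$\square$

The last lemma is a vector form of a device used in~\cite{FongTanFB}.

\begin{lem}[Predictable Coefficients of Fixed Energy]
\label{lem:cf}
Consider a filtration on finitely many times $t$. Let $(Z_{k,t})_{k\in[K]}$ be adapted, standard Gaussian and independent of the past, and let $u_{k,t}$ be predictable. If $\sum_tu_{k,t}^2$ is a constant for each $k$, then the sums $\sum_t[u_{k,t}Z_{k,t}+d_k(Z_{k,t}^2-1)]$, $k\in[K]$, have the same joint law as for any deterministic coefficients with the same sums of squares.
\end{lem}

{\bf Proof of Lemma~\ref{lem:cf}.}
Given the past, the characteristic function of the increments at time $t$ is
\[
\phi_t(\bm\omega)=\prod_k\frac{e^{-i\omega_kd_k}}{\sqrt{1-2i\omega_kd_k}}\exp\Big(-\frac{\omega_k^2u_{k,t}^2}{2(1-2i\omega_kd_k)}\Big),
\]
which is bounded away from zero for fixed $\bm\omega$. The complex exponential of the partial sums, divided by $\prod_{s\le t}\phi_s(\bm\omega)$, is thus a bounded martingale with mean one. The full product $\prod_t\phi_t(\bm\omega)$ depends on the coefficients only through the constants $\sum_tu_{k,t}^2$. It therefore equals the characteristic function of the sums.
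\hfill$\square$

\end{document}
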